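\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\title{Collusion in Playable Multi-Player RPS Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who randomizes uniformly in Rock-Paper-Scissors cannot be exploited. We ask whether some $m$-player version, in which a fixed rule picks one winning object from the multiset of choices, protects a lone player when the other $m-1$ collude. Fix $m\ge3$. With finitely many objects this is impossible unless one object always wins. With countably many it is possible: we construct a game with exactly one Nash equilibrium, whose strategy uses every object and breaks even against every coalition. Among playable games with $n$ objects, the least loss that a lone player must accept is $n^{-\Theta(n)}$ as $n\to\infty$, with constants depending on $m$.
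\end{abstract}

\tableofcontents

\section{Introduction: Collusion, Safety and Playability}

Two strangers can settle a dispute by Rock-Paper-Scissors, $RPS$, because each can secure an even chance without trusting the other. Maimon \cite{M2} extends the game to $m$ players and $n$ objects and studies when every object is used in equilibrium. His definition assumes that nobody colludes. We ask whether a good choice of rules can make that assumption unnecessary.

If the rules could name the players, they could add everyone's choices modulo $m$ and elect the player with that number. An $RPS$ rule has no names and no coin, and it cannot separate players who choose the same object.

\subsubsection*{Definitions of the Games}

Throughout, $m\ge3$ is fixed and $Q=m!$. We write $M$ for a multiset of $m$ objects, $c$ for a multiset of $m-1$ objects, and $M_i,c_i$ for multiplicities. For a tuple $o=(o_1,\dots,o_m)$, the multiset of entries other than the $j$th is $o_{-j}$.

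\begin{defi}[$(m,n)$-$RPS$, after \cite{M2}]
An $(m,n)$-$RPS$ is a rule $\phi$ on $n$ objects that selects a winner $\phi(M)\in M$ from each $M$. For countably infinitely many objects we write $(m,\N)$-$RPS$. A player who chooses $i$ against $c$ has \emph{share}
\[
s(i,c)=\begin{cases}1/(c_i+1)&\text{if }\phi(c+i)=i,\\0&\text{otherwise,}\end{cases}
\]
and payoff $m\,s(i,c)-1$. The game is \emph{playable} if in some Nash equilibrium each object is used by some player, and \emph{strongly playable} if this also holds in every Nash equilibrium.
\end{defi}

Functions of an object are extended linearly to mixed strategies, so $s(x,c)=\sum_ix_is(i,c)$. For every tuple $o$,
\begin{equation}\label{sum}
\sum_{j=1}^m s(o_j,o_{-j})=1.
\end{equation}

\subsection{Safety and Exploitability}

\begin{defi}[Safety]
A mixed strategy $x$ is \emph{safe} if $s(x,c)\ge1/m$ for every $c$. A game with a safe strategy is \emph{collusion-proof}. The \emph{exploitability} of a finite game $G$ is
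\[
\lambda(G)=1-m\max_x\min_c s(x,c).
\]
\end{defi}

When everyone uses $x$, each expected share is $1/m$. Hence $\lambda(G)\ge0$, and a safe $x$ has $s(x,c)=1/m$ for every $c$ drawn from its support.

For example, take the imbalanced $(m,3)$-$RPS$ of \cite{M2}. There $R$ wins whenever $R$ and $S$ both appear, and $P$ wins when exactly $R$ and $P$ appear. A coalition that tosses a coin between $R^{m-2}S$ and $P^{m-2}R$ holds the last player to a share of $1/(2m-2)$, so $\lambda\ge1/4$.

Call an object \emph{unbeatable} if it wins every multiset containing it. Choosing such an object is trivially safe. Our first result says that finite games offer nothing else.

\begin{thm}[Finite Games]\label{A}
For $m\ge3$, a safe strategy with finite support is concentrated on one unbeatable object. In particular, no playable $(m,n)$-$RPS$ with $2\le n<\infty$ is collusion-proof.
\end{thm}

Infinitely many objects restore the strategic properties of the two-player game.

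\begin{thm}[Countable Games]\label{B}
For every $m\ge3$ there is an $(m,\N)$-$RPS$ with exactly one Nash equilibrium. In it, all players use the same strategy $x$, which has full support and satisfies $s(x,c)=1/m$ for every $c$. The game is therefore both collusion-proof and strongly playable.
\end{thm}

Finally, we measure how close finite games can come. Let $\lambda_m(n)$ be the least exploitability of a playable $(m,n)$-$RPS$. Let $T_n(x)$ be the mass of $x$ outside its $n$ most likely objects.

\begin{thm}[The Rate]\label{C}
For every $m\ge3$ there is $\alpha>0$ such that, as $n\to\infty$,
\[
n^{-(1/2+o(1))n}\le\lambda_m(n)\le n^{-\alpha n}.
\]
The same lower bound holds for $T_n(x)$ whenever $x$ is a safe, non-pure strategy of an $(m,\N)$-$RPS$. Some $(m,\N)$-$RPS$ has a safe strategy of full support with $T_n(x)\le n^{-\alpha n}$ for all large $n$.
\end{thm}

We do not determine the constant in the exponent. We also do not claim that the games giving the upper bounds are strongly playable.

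The number $-\lambda(G)$ is the synchronous coalition value studied by Babyak et al.\ \cite{BB}, who treat two three-player variants of $RPS$ in which it is negative. Ge et al.\ \cite{GW} also give symmetric games in which an equal share cannot be secured. Those papers analyze given games, whereas we optimize over all $RPS$ rules.

The closest positive result we know comes from probability. Draw $m$ independent objects from $x$ and delete one copy of the winner. The chance that $c$ remains is $m\,s(x,c)$ times its chance under $m-1$ independent draws. So a strategy of full support is safe exactly when this deletion leaves an unordered independent sample from $x$. Angel, Holroyd and Soo \cite{AHS} construct such deletion rules for continuous uniform distributions, where ties do not occur. Theorem~\ref{A} excludes them for every finitely supported distribution other than a point mass. Corollary~\ref{geo} provides them for a large class of purely atomic distributions.

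\section{A Finite Playable $RPS$ is Exploitable}

The following proof starts from the analogue modulo $m$ of the parity argument for tournament games \cite{FR,LLL}.

\begin{proof}[Proof of Theorem~\ref{A}]
Let $x$ be safe with finite support $X$. The equations $\sum_{i\in X}x_i=1$ and $s(x,c)=1/m$, for $c$ drawn from $X$, have rational coefficients and a positive solution. They therefore have a positive rational solution $a_i/D$, with integers $a_i$ of greatest common divisor $1$ and $D=\sum a_i$.

Let $c$ consist of $m-1$ copies of $j\in X$. Then $s(j,c)=1/m$ and every other $s(i,c)$ is $0$ or $1$, so $a_j\equiv D\pmod m$. Thus $D$ is coprime to $m$. Summing over $j$ gives $|X|\equiv1\pmod m$.

If $|X|>1$, then $|X|>m$, and we may take $c$ to consist of distinct objects of $X$. Now every $s(i,c)$ lies in $\{0,\frac12,1\}$, so $m$ divides $2D$. This contradicts $m\ge3$. Hence $X=\{j\}$, and safety says that $j$ is unbeatable.

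Suppose that a game has an unbeatable object $j$. It earns at least $1/m$, and strictly more unless all opponents choose $j$. In a Nash equilibrium every share is then at least $1/m$, hence exactly $1/m$. So all players choose $j$, and the game is not playable if $n\ge2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{C}]
Let $G$ have $n$ objects, none unbeatable. Maximize $v$ over mixed strategies $x$ subject to $v\le Q\,s(x,c)$ for all $c$. An optimal vertex solves a nonsingular system of $n+1$ integer equations with coefficients at most $Q$ in absolute value. Cramer's rule and Hadamard's inequality bound the denominator of $v$ by $(Q\sqrt{n+1})^{n+1}$. By Theorem~\ref{A}, $\lambda(G)=(Q-mv)/Q$ is positive, so
\begin{equation}\label{lower}
\lambda(G)\ge Q^{-1}\bigl(Q\sqrt{n+1}\bigr)^{-(n+1)}=n^{-(1/2+o(1))n}.
\end{equation}

Now let $x$ be safe and non-pure in a countable game. Restrict the game to the $n$ most likely objects. Conditioning $x$ on them lowers each share by at most $T_n(x)$, so the restriction has exploitability at most $mT_n(x)$. If it has an unbeatable object $j$, then safety against $m-1$ copies of $j$ gives $1\le x_j+mT_n(x)$. This fails for large $n$, because $\max_jx_j<1$. Hence \eqref{lower} applies to the restriction.
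\end{proof}

\section{A Purification Theorem for the $(m,\N)$-$RPS$}

Fair games are easy to design if the rule may use chance. This section removes the chance while keeping prescribed shares exactly. Classical purification \cite{DWW} relies on atomless distributions, which are not available here.

\begin{defi}[Lottery]
A \emph{lottery} is a function $p(i,c)\ge0$ satisfying \eqref{sum} in place of $s$. It is \emph{decided} at $M$ if $p(i,M-i)>0$ for only one object $i\in M$.
\end{defi}

A lottery that is decided everywhere is the share function of an $RPS$. When the objects are partitioned into finite \emph{blocks}, the \emph{type} of $M$ is the multiset of blocks of its members. The next lemma is a two-sided form of the forest rounding of Lenstra, Shmoys and Tardos \cite{LST}.

\begin{lem}[Rounding One Type]\label{round}
Let $x$ have full support, let $p$ be a lottery, and fix a type. We can change $p$ on the multisets of this type alone to obtain a lottery $p'$, decided on all of them, such that for every $c$ and every block $B$,
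\[
\Bigl|\sum_{i\in B}x_i\bigl(p'(i,c)-p(i,c)\bigr)\Bigr|\le\max_{i\in B}x_i .
\]
\end{lem}

\begin{proof}
Put $w(M)=\prod_i x_i^{M_i}/M_i!$, and define $w(c)$ likewise. Join each $M$ of the given type to each $c=M-i$ by an edge of weight
\[
w(c)\,x_i\,p(i,c)=w(M)\,M_i\,p(i,c).
\]
Lotteries on this type correspond to nonnegative weights with total $w(M)$ at each $M$. The total at $c$ is $w(c)\sum_{i\in B}x_ip(i,c)$, where $B$ is the block that completes $c$ to the type. Each neighbor $M$ of $c$ has $w(M)\le W_c:=w(c)\max_{i\in B}x_i$.

Alternately adding and subtracting around a cycle preserves all totals. We may thus assume that the edges of positive weight form a forest. Root each tree at a vertex $c$ and work downward, giving the whole weight of each $M$ to one neighbor.

When we reach $c$, the decision at its parent, if any, has changed its total by at most $W_c$ in absolute value. Children of $c$ that are leaves are already decided. Each other child may be given to $c$ or to one of its own children. If none goes to $c$, the overall change at $c$ is at most $W_c$. If all do, it is at least $-W_c$. Switching one child moves it by at most $W_c$, so some choice leaves it in $[-W_c,W_c]$.
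\end{proof}

\begin{defi}[Slow Distribution]
Let $\epsilon=1/(48m^3)$. A distribution $x$ on $\N$ is \emph{slow} if $0<x_i\le\epsilon\sum_{j\ge i}x_j$ for all $i$.
\end{defi}

Every geometric distribution with parameter at most $\epsilon$ is slow.

\begin{thm}[Exact Purification]\label{pure}
Partition the objects into finitely or countably many classes $\Omega_k$, each a copy of $\N$ carrying a slow distribution $x^k$. For every lottery $p\ge1/(2m)$ there is an $RPS$ on these objects with
\[
s(x^k,c)=p(x^k,c)\qquad\text{for all $k$ and $c$.}
\]
\end{thm}

We round one layer of multisets at a time and cancel its error on multisets of rarer objects, so that no error survives in the limit. An infinite chain of corrections, of a different kind, is also used for Poisson thickening in \cite{GP}.

\begin{proof}
Fix a mixture $x$ of the $x^k$ with all coefficients positive.

\emph{Blocks.} Let $\gamma=1-1/m$. In class $\Omega_k$, the block of \emph{depth} $b\ge0$ consists of those $i$ with $\gamma^{b+1}<\sum_{j\ge i}x^k_j\le\gamma^b$. The first tail sum that is at most $\gamma^b$ is at least $(1-\epsilon)\gamma^b$. So the block has $x^k$-mass between $\gamma^b(1/m-\epsilon)$ and $\gamma^b(1/m+\epsilon)$, and its atoms are at most $\epsilon\gamma^b$. Writing $B^+$ for the block after $B$ in its class, we get
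\[
\max_{i\in B}x_i\le2m\epsilon\,x(B),\qquad
\frac{x(B)}{x(B^+)}\le\rho:=\frac{1+m\epsilon}{\gamma(1-m\epsilon)},\qquad
\rho^m\le\tfrac{27}{8}e^{3m^2\epsilon}<4 .
\]
The depth of a tuple or multiset is the sum of the depths of its entries.

\emph{Stages.} We construct lotteries $p_0=p,p_1,\dots$ such that $p_h$ is decided at all depths below $h$ and $p_h(x^k,c)=p(x^k,c)$. Apply Lemma~\ref{round} to $p_h$ on every type of depth $h$, obtaining $p_h+\Delta$. We will find a function $q(i,c)$, zero unless $c+i$ has depth greater than $h$, with
\begin{equation}\label{q}
\sum_jq(o_j,o_{-j})=0\quad\text{for all }o,\qquad q(x^k,c)=\Delta(x^k,c)\quad\text{for all }k,c.
\end{equation}
We then set $p_{h+1}=p_h+\Delta-q$. Nonnegativity is checked at the end.

\emph{The correction.} Fix a tuple of blocks $\beta=(B_1,\dots,B_m)$ of depth $h$, and put $x(\beta)=\prod_jx(B_j)$. Let $Y_j$ and $Y_j^+$ have law $x$ conditioned on $B_j$ and $B_j^+$ respectively, all independent. Put
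\[
g_r=\E\bigl[\Delta(Y_r,Y_{-r})\mid (Y_j)_{j\ne r}\bigr].
\]
Lemma~\ref{round} gives $|g_r|\le2m\epsilon$, and \eqref{sum} gives $\sum_r\E g_r=0$.

For $1\le r,t\le m$, let $j(r,t)$ be the position congruent to $r+t-1$ modulo $m$, and let $j(r,m+1)=1$. Obtain $Z^{r,t}$ from $Y$ by substituting the entries of $Y^+$ in positions $j(r,1),\dots,j(r,t)$.

Let $F(k,c)$ be any bounded function, and write $F_j(o)=F(k,o_{-j})$ when $o_j\in\Omega_k$. This value does not change when $o_j$ moves within its class. Hence the following sum telescopes:
\[
\sum_{t=1}^m\bigl(F_{j(r,t)}-F_{j(r,t+1)}\bigr)(Z^{r,t})=F_r(Y)-F_1(Y^+).
\]
Multiply by $g_r$, take expectations and sum over $r$. The term $F_1(Y^+)$ drops out, because $Y^+$ is independent of $Y$ and $\sum_r\E g_r=0$. Since $F_r(Y)$ does not depend on $Y_r$,
\begin{equation}\label{tele}
\sum_{r,t}\E\Bigl[g_r\bigl(F_{j(r,t)}-F_{j(r,t+1)}\bigr)(Z^{r,t})\Bigr]
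=\sum_r\E\bigl[\Delta(Y_r,Y_{-r})F_r(Y)\bigr].
\end{equation}

Now define functions $q_1,\dots,q_m$ on tuples, starting from zero. For each $\beta,r,t$, let $\beta'$ be the tuple of blocks of $Z^{r,t}$; it has depth $h+t$. For each $o$ with blocks $\beta'$, add
\begin{equation}\label{transfer}
\frac{x(\beta)}{x(\beta')}\,\E[g_r\mid Z^{r,t}=o]
\end{equation}
to $q_{j(r,t)}(o)$ and subtract it from $q_{j(r,t+1)}(o)$. Then $\sum_jq_j=0$. Multiplying \eqref{tele} by $x(\beta)$ and summing over $\beta$ gives, for $o$ with independent entries of law $x$,
\[
\E\sum_jq_j(o)F_j(o)=\E\sum_j\Delta(o_j,o_{-j})F_j(o).
\]
Let $q(i,c)$ be the average of $q_j(o)$ over all pairs $(j,o)$ with $o_j=i$ and $o_{-j}=c$. This symmetrization preserves both the zero sum and the left side above. Taking $F$ to be the indicator of one pair $(k,c)$ yields \eqref{q}.

\emph{Nonnegativity and the limit.} Each term \eqref{transfer} has absolute value at most $8m\epsilon$. For a fixed $o$, the pair $(r,t)$ determines $\beta$, and hence the stage. A given position equals $j(r,t)$ or $j(r,t+1)$ for at most $3m$ pairs. So the corrections to any entry, over all stages together, have total absolute value at most $24m^2\epsilon=1/(2m)$. Every $p_h$ is therefore a lottery.

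Entries of depth $h$ never change after stage $h$. So the $p_h$ converge pointwise to a lottery $s$ that is decided everywhere. As $0\le p_h\le1$, dominated convergence gives $s(x^k,c)=p(x^k,c)$.
\end{proof}

Taking one class and $p\equiv1/m$ gives the following.

\begin{cor}\label{geo}
Every slow distribution is safe in some $(m,\N)$-$RPS$.
\end{cor}

\section{A Collusion-Proof $(m,\N)$-$RPS$ Can Be Strongly Playable}

Theorem~\ref{pure} lets us prescribe the shares of infinitely many strategies. We use each of them to test whether the opponents play one object with the right probability.

\begin{proof}[Proof of Theorem~\ref{B}]
Take classes $\Omega_k$, for $k\in\Z\setminus\{0\}$, with slow distributions $x^k$. Let $x=\sum_k\pi_kx^k$ be a mixture with $\pi_k=\pi_{-k}>0$. Let $a_1,a_2,\dots$ list every object infinitely often. For $k\ge1$ put
\[
f_{\pm k}(i)=\pm\bigl(\mathbf 1_{i=a_k}-x_{a_k}\bigr).
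\]
Then $f_k(x)=0$ for all $k$, and $\sum_k\pi_kf_k=0$. For $i\in\Omega_k$ and $j\in\Omega_l$ define $A(i,j)=f_k(j)-f_l(i)$. This function is antisymmetric, satisfies $|A|\le2$, and has $A(x,j)=0$ for all $j$. Hence
\[
p(i,c)=\frac1m+\frac1{4m^2}\sum_jc_jA(i,j)
\]
is a lottery with $p\ge1/(2m)$ and $p(x,c)=1/m$. Let $s$ be the game given by Theorem~\ref{pure}, so that $s(x,c)=1/m$ for all $c$. If one player deviates from $(x,\dots,x)$, the others still receive $1/m$ each, and therefore so does the deviator. This profile is thus a Nash equilibrium.

Let $(z^1,\dots,z^m)$ be any Nash equilibrium. Each player can secure $1/m$, so each receives exactly $1/m$. Against the opponents of player $r$, every $x^k$ earns at most $1/m$, while their mixture $x$ earns $1/m$. So every $x^k$ earns exactly $1/m$, that is,
\[
\sum_{r'\ne r}A(x^k,z^{r'})=0\qquad\text{for all $r$ and $k$}.
\]
Summing over $r$ shows that the sum over all $r'$ is zero, so each term is zero. For $z=z^r$ and $k\ge1$ we get
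\[
0=A(x^k,z)-A(x^{-k},z)=2f_k(z)-\sum_lz(\Omega_l)\bigl(f_l(x^k)-f_l(x^{-k})\bigr).
\]
For fixed $l$, the last bracket vanishes once $k$ is large. By dominated convergence, $f_k(z)=z_{a_k}-x_{a_k}$ tends to $0$. Every object occurs as $a_k$ infinitely often, so $z=x$.
\end{proof}

The guarantee survives if ties are replayed, as in the original description in \cite{M2}. Let $m'$ tied winners play the above game for $m'$ players, or classic $RPS$ if $m'=2$, and let one player always use the safe strategy. In each round an all-way tie has probability at most $\max_ix_i<1$. Conditional on its absence, her expected share is still $1/m$. By induction on $m$, she is the final winner with probability exactly $1/m$, whatever the others do.

\section{A Nearly Collusion-Proof $(m,n)$-$RPS$ Construction}

Truncating a geometric distribution gives an exponentially small loss. To do better, we cancel the fractional shares caused by ties with signed sums of other objects' probabilities.

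\begin{defi}[Divisible Weights]
A positive summable sequence $(y_a)$ is \emph{divisible} if each term can be written as a finite sum
\[
y_a=Q\sum_b\sigma_{ab}\,y_b,\qquad\sigma_{ab}\in\{-1,0,1\}.
\]
\end{defi}

\begin{lem}[Divisible Weights Are Safe]\label{design}
Let $L$ be a sufficiently large multiple of $Q^m$, depending only on $m$. Given divisible weights $(y_a)$, take disjoint blocks $B_a$ of $L$ objects each. Let $x$ give each object of $B_a$ probability proportional to $y_a$. Then $x$ is safe in some $RPS$ on these objects.
\end{lem}

\begin{proof}
Split the total share of a block into tied and outright wins:
\[
t(c,b)=\sum_{i\in B_b,\ c_i>0}s(i,c),\qquad d(c,b)=\sum_{i\in B_b,\ c_i=0}s(i,c).
\]
By an \emph{orbit} we mean an orbit under the permutations that preserve every block. The size of an orbit of multisets of size $m-1$ or $m$ is a product of falling factorials of $L$, divided by a divisor of $Q$. It is thus a multiple of $L/Q$.

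We will construct $\phi$ and numbers $\theta(c,b)$ such that:
\begin{enumerate}
\item[(i)] $|\theta(c,b)|<1$ and $t(c,b)-\theta(c,b)\in\Z$;
\item[(ii)] $\sum_{c\in C}\theta(c,b)=0$ for every orbit $C$;
\item[(iii)] $t(c,b)+d(c,b)=L/m+\theta(c,b)-Q\sum_a\theta(c,a)\sigma_{ab}$.
\end{enumerate}
By (i), $Q\theta(c,a)$ is an integer, and it is zero unless $c$ meets $B_a$. Multiplying (iii) by $y_b$ and summing over $b$ cancels the $\theta$ terms and gives $s(x,c)=1/m$, as required. Once $t(c,\cdot)$ and $\theta(c,\cdot)$ are known, (iii) prescribes a \emph{demand} for $d(c,b)$. The demand is an integer within $K=2mQ$ of $L/m$, so it is positive for large $L$.

The \emph{width} of a multiset is its number of distinct objects. If $c$ has width $r$, then $t(c,\cdot)$ depends only on $\phi$ at width $r$, and $d(c,\cdot)$ only on $\phi$ at width $r+1$. Suppose, for some $1\le r<m$, that $\phi$ is defined up to width $r$, that (i)--(iii) hold below width $r$, and that
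\begin{equation}\label{div}
\sum_{c\in C}t(c,b)\in(L/Q^r)\Z\qquad\text{for all $b$ and all orbits $C$ of width $r$.}
\end{equation}
This holds for $r=1$, where $\phi$ is forced and the sum is $0$ or $L/m$.

The sum in \eqref{div} is an integer, so we can round its terms up or down without changing it. Let $\theta(c,b)$ be $t(c,b)$ minus its rounded value. Then (i) and (ii) hold at width $r$. Also, the demands on each $C\times\{b\}$ add up to $|C|L/m-\sum_{c\in C}t(c,b)$, a multiple of $L/Q^r$.

Fix an orbit $O$ of $m$-multisets of width $r+1$. Join $M\in O$ to the pair $(M-i,b)$ whenever $M_i=1$ and $i\in B_b$. Let $V$ be the set of pairs that occur. Every pair $(c,b)$ of width $r$ occurs for exactly one $O$, with degree between $L-m$ and $L$. We must give each pair as many neighbors as it demands, using no $M$ twice. Giving $M$ to $(M-i,b)$ means setting $\phi(M)=i$.

\emph{Case $r+1<m$.} Each $M\in O$ has a repeated object, so its degree is at most $m-2$. For large $L$ we have $(L-m)/(m-2)\ge L/m+K$, and Hall's theorem meets all demands. The number of unused members of $O$ is a multiple of $L/Q^r$. Fix $a$ and $k\ge2$ such that the members of $O$ contain an object of $B_a$ with multiplicity exactly $k$. Let such an object win in every unused $M$. Each unused $M$ adds $1/k$ to one $t(c,a)$, and these $c$ all lie in one orbit. Doing this for every $O$ gives \eqref{div} for $r+1$.

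\emph{Case $r+1=m$.} Now every $M\in O$ must be used, so we first show that the total demand is $|O|$. Let $B_{b_1},\dots,B_{b_m}$ list the type of $O$, and let $d$ denote demands. By (ii) and (iii),
\[
\sum_{j=1}^m\ \sum_{o_{-j}}(t+d)(o_{-j},b_j)=m\cdot L^{m-1}\cdot\frac Lm=L^m,
\]
where the inner sum runs over $\prod_{l\ne j}B_{b_l}$. Set aside the terms $d(o_{-j},b_j)$ of width $m-1$. The rest adds up the shares in those tuples $o\in\prod_lB_{b_l}$ that have a repeated entry. By \eqref{sum}, it equals the number of such tuples. The terms set aside therefore sum to the number of tuples without repetition. That number is $N|O|$, where $N$ is the product of the factorials of the multiplicities in the type. Each pair of $V$ appears $N$ times among these terms, so the total demand is $|O|$.

Put weight $1/m$ on every edge. Each $M$ has total $1$. The total at $v\in V$ exceeds its demand by some $e(v)$, where $|e(v)|\le K+1$ and $\sum_ve(v)=0$. Any two vertices of $V$ are at distance at most $2m+2$, as we can exchange objects one at a time within blocks. For each ordered pair $(v,v')$, split $e(v)/|V|$ equally among the shortest paths from $v$ to $v'$. Along each path, alternately subtract and add its portion. This removes every excess and preserves the total at every $M$.

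To bound the change on an edge, sum over $(v,v')$ the fraction of shortest paths that use it. This sum is constant on each orbit of edges, and every such orbit has at least $|O|$ edges. So the sum is at most $(2m+2)|V|^2/|O|$. Since $(L-m)|V|\le m|O|$, each weight changes by at most
\[
\frac{(K+1)(2m+2)m}{L-m},
\]
which is less than $1/m$ for large $L$. The demands thus have a nonnegative fractional solution. By integrality of bipartite flows they have an integral one, which completes $\phi$.
\end{proof}

Next we need divisible weights that decay quickly. Using Hadamard matrices to obtain ratios of size $n^{\Theta(n)}$ from coefficients $\pm1$ is an idea of H{\aa}stad \cite{H} and of Alon and V\~u \cite{AV}.

\begin{lem}[Fast Divisible Weights]\label{fast}
There are divisible weights such that, for each $k=2,4,8,\dots$, fewer than $4k$ terms carry all but a fraction at most $k^{-k}$ of the sum.
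\end{lem}

\begin{proof}
Put $u_2=1$ and $u_{2k}=u_k(kQ^2)^{-k}$. For each $k$ take a $k\times k$ matrix $H$ with entries $\pm1$, first column positive, and $H^{\mathsf T}H=kI$. Define
\[
v_t=u_k(kQ^2)^{-t}\quad(0\le t\le k),\qquad w_j=Q\sum_{t=1}^kH_{jt}v_t\quad(1\le j\le k).
\]
The first term dominates the last sum, so $0<w_j\le2Qv_1\le u_k$. Orthogonality gives
\[
Q\sum_{j=1}^kH_{jt}w_j=kQ^2v_t=v_{t-1}\qquad(1\le t\le k).
\]
Let group $k$ consist of $v_0,\dots,v_{k-1},w_1,\dots,w_k$. The number $v_k=u_{2k}$ is the first member of the next group, so the groups together form a divisible sequence. Its sum is at least $1$. The groups up to $k$ have $4k-4$ members. The later groups have total at most
\[
\sum_{k'=2k,4k,\dots}2k'u_{k'}\le8k(kQ^2)^{-k}\le k^{-k}.\qedhere
\]
\end{proof}

Restricting a game to finitely many blocks may destroy playability. A few new objects restore it.

\begin{lem}[Playable Extension]\label{extend}
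Consider an $RPS$ on a finite union $X$ of blocks of size $L$, where $m\mid L$ and $L\ge m^2$. Let $z^0$ be a strategy of full support that is constant on blocks. For every $n\ge|X|+m^2$, the game extends to a playable $(m,n)$-$RPS$ in which $s(z^0,c)\ge1/m$ whenever $c$ contains a new object.
\end{lem}

\begin{proof}
Let $X_0=X$, and divide the new objects into sets $X_1,\dots,X_{m-1}$ of size at least $m$. Choose labels $\ell(i)\in\Z/m\Z$ for all objects, and strategies $z^k$ with support $X_k$ for $k\ge1$, so that the label is uniform under each of $z^0,\dots,z^{m-1}$. Let $M$ contain $r<m$ old objects, counted with multiplicity.
\begin{enumerate}
\item[(a)] If $M$ has one object in each $X_k$, the winner is the one whose index $k$ is congruent to the sum of all labels.
\item[(b)] In any other $M$ with $r=1$, the old object wins.
\item[(c)] If $r=0$, the winner lies in a set $X_k$ that $M$ meets exactly once. If there is no such set, the winner is arbitrary.
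\item[(d)] If $r=2$, an old object wins when its label is one more than that of the other old object. At most one qualifies, as $m\ge3$. If neither does, a new object wins.
\item[(e)] If $r\ge3$, the old objects decide the winner by a fixed $r$-player $RPS$ on $X$. We obtain it from the constant lottery $1/r$ by applying Lemma~\ref{round}, with $r$ players and weights $z^0$, to every type.
\end{enumerate}
If $c$ contains a new object, then $z^0$ earns $1/m$ under (a) and (d), and $1$ under (b). Under (e), each block $B$ contributes an error of at most $z^0(B)/L$, so $z^0$ earns at least $1/r-1/L\ge1/m$.

Let player $k$ use $z^k$, for $0\le k<m$. By (a), each object of $X_k$ earns that player exactly $1/m$. If player $0$ chooses a new object, she loses by (c). If player $k\ge1$ chooses a new object outside $X_k$, she loses by (b). If she chooses an old object, she earns $1/m$ by (d). This profile is therefore a Nash equilibrium, and it uses every object.
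\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{C}]
Lemmas~\ref{design} and~\ref{fast} give an $(m,\N)$-$RPS$ with a safe strategy $x$ of full support. For large $n$, let $k$ be the largest power of $2$ with $4kL+m^2\le n$, so that $k>(n-m^2)/(8L)$. Some union $X$ of fewer than $4k$ blocks has $x(X)\ge1-k^{-k}$. In particular, $T_n(x)\le k^{-k}$.

Restrict the game to $X$ and let $z^0$ be $x$ conditioned on $X$. Then $s(z^0,c)\ge1/m-k^{-k}$ for every $c$ drawn from $X$. Lemma~\ref{extend} gives a playable $(m,n)$-$RPS$ in which this holds for every $c$. Hence $\lambda_m(n)\le mk^{-k}$, and both bounds hold for large $n$ with $\alpha=1/(9L)$.
\end{proof}

\end{document}
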